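# A Square-Root Barrier for Active Sample Selection in Misspecified Softmax Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2023) derived an optimal uncertainty-based sampling ratio for well-specified softmax regression, and proposed clipping it when the model is wrong. We determine how well any active learner can do when the label distribution is arbitrary. The learner knows the feature distribution, queries $r$ labels and outputs a linear model. We find the exact constant $V$ in the worst-case excess cross-entropy $V/(2r)$ as $r\to\infty$, together with a sampling rule that attains it.

For two classes, isotropic log-concave features in dimension $d\ge2$, and signal strength $B\ge3$, the constant has order $d\log B/B+B$. The well-specified constant of Lin et al. has order $d/B$, which tends to zero as the signal grows. For two classes and Gaussian features, the infimum of $V$ over all signals is $(1+o(1))\sqrt{\pi d\log d/3}$ as $d\to\infty$. In the same setting, sampling from the clipped ratio gives a constant of order at least $d^{2/3}$, whatever the thresholds and the estimator. For $K+1\le d$ classes and Gaussian features, we prove $V\ge\sqrt{d-K}/32$ for every parameter.

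## 1 Introduction

Labels and training time are both expensive, so models are often fitted on a small selected sample. In coreset selection the labels are visible when the sample is chosen. In active learning only the features are.

Lin et al. [12] treat both tasks for linear softmax regression. Their method, COPS, rests on the sampling ratio that minimizes the leading term of the excess loss among inverse-probability-weighted estimators, assuming a correct model. They observe that it can fail on real data, attribute this to misspecification, and clip the ratio. This raises two questions. How much of the gain predicted by the well-specified theory can any method keep under misspecification? And does clipping keep it?

We answer both questions in the asymptotic regime of [12], where the problem is fixed and the budget $r$ grows. Training and test labels follow the same arbitrary law, and the benchmark is the best linear softmax model. The learner knows the feature distribution and must output a linear model. Excess losses are multiplied by $2r$, so uniform sampling in a correct binary model has constant $d$. The contributions are as follows.

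- **Exact minimax constant.** For any number of classes and nondegenerate features with four moments, the constant is given by a finite-dimensional convex program. A pilot sample followed by one round of sampling attains it (Theorem 1).
- **A barrier for two classes.** For isotropic log-concave features the constant has order $d\log B/B+B$. The constant of the COPS coreset rule remains of order $d/B$ for every label law (Theorem 2). For Gaussian features we obtain the leading coefficients and the sharp barrier $\sqrt{\pi d\log d/3}$ (Theorem 3).
- **A barrier for many classes.** For Gaussian features and $K+1\le d$ classes, the well-specified COPS constant times the minimax constant is at least $(d-K)/1000$. No assumption on the class vectors is needed (Theorem 4).
- **The limit of clipping.** For two classes and Gaussian features, clipping the active sampling ratio from above, from below, or both leaves a constant of order at least $d/\sqrt B+B$, for every estimator (Theorem 5).

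For two classes and Gaussian features the results compare as follows.

| Selection rule | Labels | Constant | Infimum over the signal |
|---|---|---|---|
| COPS, active | well specified | $\asymp d/B$ | $0$ |
| COPS, coreset | arbitrary | $\asymp d/B$ | $0$ |
| Clipped COPS, active | worst case | $\gtrsim d/\sqrt B+B$ | $\gtrsim d^{2/3}$ |
| Best active learner | worst case | $\asymp d\log B/B+B$ | $\sim\sqrt{\pi d\log d/3}$ |

## 2 Related Works

**Statistical Subsampling Methods.** Variance-minimizing sampling probabilities for logistic and softmax regression appear in [9, 12, 17, 18, 19]. Chaudhuri et al. [5] analyze active maximum likelihood estimation in well-specified models. Fithian and Hastie [6] show that a label-dependent sampler remains consistent under misspecification if its pilot is consistent.

**Active Learning under Misspecification.** Bach [3], Sabato and Munos [15], and Zrnic and Candès [20] study the sampling rule that is best for one fixed label law. Armstrong [2] gives efficiency bounds for adaptive designs, and Shan et al. [16] give such bounds for querying synthetic labels. Our Lemma 2 is a standard bound of this kind, proved by the van Trees method [7]. Our subject is its worst case over all label laws with a given best fit.

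Robust design [1] and robust active inference [11] optimize against a prescribed neighborhood of a working model or error estimate. Here no neighborhood is prescribed. The least favorable distribution method we use goes back to Huber [8], and our estimator is an augmented inverse-probability-weighted estimator [14].

**Logistic Regression with a Strong Signal.** The closest quantitative result is due to Chardon, Lerasle and Mourtada [4]. For regular features and a misspecified model, they bound the excess loss of the passive maximum likelihood estimator by $(d+B\log(1/\delta))/r$ with probability $1-\delta$, up to powers of $\log B$. They also show that the factor $B$ is necessary for that estimator. Hessian estimates like those in Lemma 4 are central to their work.

We show that a term of order $B$ is unavoidable for every adaptive sampling scheme and every estimator of the linear model. We also find exactly how far sampling reduces the term $d$. To our knowledge, the term $d\log B/B$, the square-root barriers and the lower bound for clipping are new.

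## 3 Theoretical Analysis

**Notation.** The feature $x\in\mathbb R^d$ has law $P$, and the label $y$ lies in $\{0,\dots,K\}$. Let $e_0=0$, let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $\Delta=\operatorname{conv}\{e_0,\dots,e_K\}$. A point $a\in\Delta$ is a label distribution, with $a_0=1-\sum_{k\ge1}a_k$ and covariance $\phi(a)=\operatorname{diag}(a)-aa^\top$. We write $\|v\|_S^2=v^\top Sv$ and $\sigma(t)=1/(1+e^{-t})$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

### 3.1 Minimax Sampling in Linear Softmax Regression

**Assumption 1.** $\mathbb E\|x\|^4<\infty$, $\mathbb E xx^\top\succ0$ and $P(x=0)=0$.

For $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$ and $\beta_0=0$, let $p_\beta(x)\in\Delta$ have entries proportional to $\exp(\beta_k^\top x)$. A *label law* is any measurable map $\eta:\mathbb R^d\to\Delta$. Its cross-entropy loss is

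$$L_\eta(\beta)=\Psi(\beta)-\langle\beta,m(\eta)\rangle,\qquad \Psi(\beta)=\mathbb E\log\sum_{k=0}^Ke^{\beta_k^\top x},\qquad m(\eta)=\mathbb E[\eta(x)\otimes x].$$

The Hessian $H_\beta=\mathbb E[\phi(p_\beta(x))\otimes xx^\top]$ is continuous, positive definite and independent of $\eta$. The label laws whose best fit is $\beta$ form the set

$$\mathcal E(\beta)=\{\eta:\ m(\eta)=m(p_\beta)=\nabla\Psi(\beta)\}.$$

Put $S_\beta(x)=(I_K\otimes x)^\top H_\beta^{-1}(I_K\otimes x)$, so that $\|v\|_{S_\beta(x)}=\|v\otimes x\|_{H_\beta^{-1}}$. Define the uncertainty $u_\beta(x,a)\ge0$ by

$$u_\beta(x,a)^2=\operatorname{Tr}\big(\phi(a)S_\beta(x)\big)=\sum_ka_k\|e_k-a\|^2_{S_\beta(x)}=\sum_{j<k}a_ja_k\|e_j-e_k\|^2_{S_\beta(x)}.\tag{1}$$

We drop $\beta$ and $x$ from the notation when they are clear.

In [12, Theorem 1], the active rule samples in proportion to $u(x,p(x))$, and the coreset rule in proportion to $\|e_y-p(x)\|_S$. For an unlimited pool, the optimal values of the two variance criteria are

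$$A_{\rm act}(\beta)=\big(\mathbb E\,u(x,p(x))\big)^2,\qquad A_{\rm core}(\eta)=\big(\mathbb E\|e_y-p(x)\|_S\big)^2,$$

where $y\sim\eta(x)$ and $\eta\in\mathcal E(\beta)$. The first formula presumes $\eta=p$. Our main object is

$$V(\beta)=\sup_{\eta\in\mathcal E(\beta)}\big(\mathbb E\,u_\beta(x,\eta(x))\big)^2\ \ge\ A_{\rm act}(\beta).$$

Its dual is the convex function

$$F_\beta(\gamma)=\mathbb E\max_{a\in\Delta}\big\{u_\beta(x,a)+\langle\gamma,(a-p_\beta(x))\otimes x\rangle\big\},\qquad\gamma\in\mathbb R^{Kd}.\tag{2}$$

Let $\gamma_\beta$ be the minimizer of least norm, and let $\eta^*_\beta(x)$ be the inner maximizer at $\gamma_\beta$. Let $\pi^*_\beta\propto u_\beta(x,\eta^*_\beta(x))$ be the corresponding probability density with respect to $P$. Lemma 1 shows that these are well defined.

A *learner* knows $P$ and chooses points $x_1,\dots,x_r\in\mathbb R^d$ sequentially, possibly at random. After each choice it receives a fresh label $y_i\sim\eta(x_i)$. It then outputs $\hat\beta\in\mathbb R^{Kd}$. Such a learner can simulate an i.i.d. pool, so our lower bounds also apply to pool-based learners. Its normalized risk is

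$$R_r(\eta)=2r\,\mathbb E\big[L_\eta(\hat\beta)-\min L_\eta\big].$$

For a sequence of learners indexed by $r$, the *worst-case constant at $\beta$* is

$$\mathcal R(\beta)=\lim_{\delta\downarrow0}\ \liminf_{r\to\infty}\ \sup_{\|\beta'-\beta\|\le\delta}\ \sup_{\eta\in\mathcal E(\beta')}R_r(\eta).$$

**Algorithm 1** (minimax sampling). The inputs are a budget $r$ and a closed ball $\Theta\subset\mathbb R^{Kd}$.

1. Query $r_0=\lceil r^{3/4}\rceil$ independent points from $P$, and let $\tilde m$ be the average of $e_y\otimes x$. Let $\tilde\beta$ minimize $\Psi-\langle\cdot,\tilde m\rangle$ over $\Theta$.
2. Query $r-r_0$ independent points from $\pi^*_{\tilde\beta}\,dP$, and use them to form
$$\hat m=\nabla\Psi(\tilde\beta)+\frac1{r-r_0}\sum_i\frac{(e_{y_i}-\eta^*_{\tilde\beta}(x_i))\otimes x_i}{\pi^*_{\tilde\beta}(x_i)}.$$
3. Output the minimizer of $\Psi-\langle\cdot,\hat m\rangle$ over $\{\beta\in\Theta:\|\beta-\tilde\beta\|\le r^{-1/16}\}$.

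**Theorem 1** (Minimax constant). *Under Assumption 1, $V$ is continuous and $\sqrt{V(\beta)}=\min_\gamma F_\beta(\gamma)$. Moreover:*

*(a) Every sequence of learners has $\mathcal R(\beta)\ge V(\beta)$ at every $\beta$.*

*(b) Algorithm 1 has $R_r(\eta)\le V(\beta)+o(1)$ as $r\to\infty$, uniformly over $\beta\in\Theta$ and $\eta\in\mathcal E(\beta)$.*

All proofs are in the appendices. For two classes the rule is explicit.

**Corollary 1** (Logistic regression). *Let Assumption 1 hold with $K=1$, and put $h(x)=x^\top H^{-1}x$. Then*

$$F(\gamma)=\tfrac12\,\mathbb E\Big[\sqrt{h+(\gamma^\top x)^2}-(2p-1)\gamma^\top x\Big],$$

$$\eta^*(x)=\frac12+\frac{\gamma_\beta^\top x}{2\sqrt{h+(\gamma_\beta^\top x)^2}},\qquad \pi^*(x)\propto\frac{h}{\sqrt{h+(\gamma_\beta^\top x)^2}}.$$

**Intuition for the minimax ratio.** For Gaussian features $\gamma_\beta$ is parallel to $\beta$. The COPS ratio $\sqrt{p(1-p)h}$ discounts a point exponentially in its margin, whereas $\pi^*$ divides $h$ by only the first power of the margin. The reason is that the best fit constrains label noise only through a first moment. A flipped label uses an amount of this moment proportional to its margin, so noise can lie where the fitted model is very confident.

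### 3.2 The Square-Root Barrier

Define the signal strength $B=\max\{3,\ \max_{j,k}\|\beta_j-\beta_k\|\}$. For two classes this is $\max\{3,\|\beta\|\}$.

**Theorem 2** (Log-concave features). *Let $K=1$, $d\ge2$, and let $P$ be isotropic and log-concave. For every $\beta$ and every $\eta\in\mathcal E(\beta)$,*

$$A_{\rm act}(\beta)\asymp A_{\rm core}(\eta)\asymp\frac dB,\qquad V(\beta)\asymp\frac{d\log B}{B}+B.$$

In a correct model, the two COPS rules are thus within a constant factor of each other. Under misspecification the coreset rule keeps its order, while every active learner loses a factor of order at least $\log B+B^2/d$.

**Theorem 3** (Gaussian features). *Let $K=1$ and $P=\mathcal N(0,I_d)$. As $B\to\infty$, uniformly in $d\ge2$,*

$$V(\beta)=\frac{1+o(1)}{\sqrt{2\pi}}\left(\frac{\pi^2}{3}\,\frac{(d-1)\log B}{B}+B\right).$$

*Consequently, as $d\to\infty$,*

$$\inf_{\beta\in\mathbb R^d}V(\beta)=(1+o(1))\sqrt{\frac\pi3\,d\log d}.$$

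With more classes, the class vectors may have many different scales and some classes may be very rare. A square-root barrier still holds.

**Theorem 4** (Many classes). *Let $P=\mathcal N(0,I_d)$ and $1\le K<d$. For every $\beta\in\mathbb R^{Kd}$,*

$$A_{\rm act}(\beta)\,V(\beta)\ge\frac1{1000}\max\left\{d-K,\ \frac{K^2(d-K)^2}{B^2}\right\}.$$

*In particular, $V(\beta)\ge\frac1{32}\max\{\sqrt{d-K},\ K(d-K)/B\}$.*

A large predicted gain therefore forces a large worst-case risk. If $A_{\rm act}\le(d-K)/G$, then every learner has worst-case constant at least $G/1000$. The proof uses Gaussian smoothing to place label noise of rate $1/(6B^2)$ at every point without changing the best fit (Lemma 3).

## 4 The Limit of Clipping

The COPS-clip method of [12] truncates the uncertainty from above before sampling. A floor is another natural safeguard. We cover both by considering the densities

$$\pi(x)\propto\big(\min\{\alpha,\max\{\alpha',u_\beta(x,p_\beta(x))\}\}\big)^q,\tag{3}$$

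where $0<\alpha\le\infty$, the floor $\alpha'\in[0,\alpha]$ is finite, and $q\ge1$. The choice $q=1$ corresponds to the ratio in Theorem 1 of [12], and $q=2$ to the trace used in its algorithms. We grant the sampler the exact value of $\beta$.

**Theorem 5** (Clipped sampling). *Let $K=1$, $d\ge2$ and $P=\mathcal N(0,I_d)$. Fix $\beta$ and a density of the form (3). Every sequence of learners whose queries are i.i.d. from $\pi\,dP$ satisfies*

$$\mathcal R(\beta)\gtrsim\frac d{\sqrt B}+B\ge d^{2/3}.$$

The estimator is arbitrary, so no reweighting of the selected sample avoids this bound. At $B=\sqrt{d\log d}$, clipped sampling is worse than Algorithm 1 by a factor of at least $d^{1/4-o(1)}$.

A clipped ratio has a plateau around the decision boundary and then falls exponentially to its floor. A wide plateau spreads the queries too thinly near the boundary. A narrow plateau misses noise placed just outside it.

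## 5 Conclusion

We found the worst-case leading constant of active softmax regression under arbitrary misspecification. For Gaussian features it is at least of order $\sqrt{d-K}$, however strong the signal. For two classes the barrier is asymptotically $\sqrt{\pi d\log d/3}$, and clipped uncertainty sampling misses it by a polynomial factor.

In all these results $r\to\infty$ first, and we do not determine the budget at which the leading term takes over. We also do not treat the corruption model simulated in [12], where the test labels are clean. The exact dependence of $\inf_\beta V(\beta)$ on $K$ remains open.

## A Proofs of Main Results

When $K=1$ we use the following notation. Let $\bar\beta=\beta/\|\beta\|$, or any unit vector if $\beta=0$. Write $z=\bar\beta^\top x$ and $x_\perp=x-z\bar\beta$, and put

$$\kappa=\mathbb E\big[|z|\,\sigma(-|\beta^\top x|)\big]=\mathbb E\big[(\mathbf 1\{z>0\}-p)z\big].\tag{4}$$

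### A.1 Proof of Theorem 1 and Corollary 1

Continuity and duality are in Lemma 1. Part (a) follows from Lemma 2(i) by taking the supremum over $\eta$.

**Part (b).** In this part, implied constants may depend on $P$, $K$ and $\Theta$, but not on $\beta$ or $\eta$. Write $m=m(\eta)=\nabla\Psi(\beta)$ and $\delta=r^{-1/16}$.

Strong convexity on $\Theta$ gives $\|\tilde\beta-\beta\|=O(\|\tilde m-m\|)$, and Assumption 1 gives $\mathbb E\|\tilde m-m\|^4=O(r_0^{-2})$. Hence $\mathbb P(\|\tilde\beta-\beta\|>\delta)=O(r^{-5/4})$. The excess loss is bounded on $\Theta$, so this event contributes $o(1)$ to $R_r$.

Now condition on a pilot with $\|\tilde\beta-\beta\|\le\delta$, and put $\tilde H=H_{\tilde\beta}$. The convex set in Step 3 contains $\beta$. On this set the Hessian is at least $(1-\omega_r)\tilde H$, where $\omega_r\to0$ by uniform continuity. Optimality of $\hat\beta$ and strong convexity give

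$$L_\eta(\hat\beta)-L_\eta(\beta)\le\langle\hat\beta-\beta,\hat m-m\rangle-\frac{1-\omega_r}2\|\hat\beta-\beta\|_{\tilde H}^2\le\frac{\|\hat m-m\|^2_{\tilde H^{-1}}}{2(1-\omega_r)}.$$

Since $m(\eta^*_{\tilde\beta})=\nabla\Psi(\tilde\beta)$, the estimate $\hat m$ is conditionally unbiased for $m$. By Lemma 1(iii),

$$(r-r_0)\,\mathbb E\|\hat m-m\|^2_{\tilde H^{-1}}\le V(\tilde\beta)-2\sqrt{V(\tilde\beta)}\,\big\langle\gamma_{\tilde\beta},\nabla\Psi(\beta)-\nabla\Psi(\tilde\beta)\big\rangle.$$

By Lemma 1(ii), the right side is $V(\beta)+o(1)$ uniformly. Since $r_0=o(r)$, part (b) follows.

**Corollary 1.** Write $b=\gamma^\top x$ and $a=(1+\sin\theta)/2$ with $|\theta|\le\pi/2$. The expression maximized in (2) becomes

$$\tfrac12\big(\sqrt h\cos\theta+b\sin\theta\big)+\big(\tfrac12-p\big)b.$$

It is largest at $(\cos\theta,\sin\theta)=(\sqrt h,b)/\sqrt{h+b^2}$, which gives all three formulas. ∎

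Since $(|b|-(2p-1)b)/2\ge|b|\min\{p,1-p\}$, the corollary implies

$$F(\gamma)\ge\frac12\,\mathbb E\frac{h}{\sqrt{h+(\gamma^\top x)^2}+|\gamma^\top x|}+\mathbb E\big[\sigma(-|\beta^\top x|)\,|\gamma^\top x|\big].\tag{5}$$

Equality holds when $\gamma=g\bar\beta$ with $g\ge0$, and the last term then equals $g\kappa$.

### A.2 Proof of Theorem 2

We use Lemma 4 throughout. The event $\{\|x_\perp\|^2\ge cd,\ |z|\le1/B\}$ has probability $\gtrsim1/B$. On it, $h\gtrsim Bd$, $p(1-p)\gtrsim1$, and $|y-p|\gtrsim1$ for either label. Thus $A_{\rm act}$, $A_{\rm core}$ and $V$ are all $\gtrsim d/B$. All three are also at most $\mathbb Eh$, which settles the case $\|\beta\|\le3$. Assume from now on that $\|\beta\|=B$.

**Upper bound on $A_{\rm act}$.** We have $\sqrt{p(1-p)}\le e^{-B|z|/2}$. By Cauchy–Schwarz,

$$A_{\rm act}\le\mathbb E\big[e^{-B|z|/2}\big]\,\mathbb E\big[e^{-B|z|/2}h\big]\lesssim d/B.$$

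**Upper bound on $A_{\rm core}$.** Let $\hat y=\mathbf 1\{z>0\}$. The constraint $\mathbb E[(y-p)z]=0$ and (4) give $\mathbb E[|y-\hat y||z|]=\kappa$. Hence $\mathbb E[|y-p||z|]\le2\kappa\lesssim B^{-2}$.

Put $Y=\|x_\perp\|/\sqrt d$. Separating the cases $Y\le B|z|$ and $Y>B|z|$ gives

$$|y-p|\,Y\le B|y-p||z|+\frac{(1+Y)^4}{(1+B|z|)^3}.$$

Both terms have expectation $\lesssim1/B$. Since $\sqrt h\lesssim\sqrt{Bd}\,Y+B^{3/2}|z|$, we obtain $\mathbb E[|y-p|\sqrt h]\lesssim\sqrt{d/B}$.

**Upper bound on $V$.** Put $T=(d\log B/B+B)^{1/2}$ and $g=B^2T$. The equality case of (5) gives

$$\begin{aligned}F(g\bar\beta)&\le\mathbb E\big[\sqrt h;\,|z|\le1/B\big]+\frac1g\,\mathbb E\big[h/|z|;\,|z|>1/B\big]+g\kappa\\&\lesssim\sqrt{d/B}+\frac{Bd\log B+B^3}{g}+\frac g{B^2}\ \lesssim\ T.\end{aligned}$$

**Lower bound on $V$.** We show that $F(\gamma)\gtrsim T$ for every $\gamma$. If $\|\gamma\|\ge g$, the last term of (5) is $\gtrsim g/B^2=T$.

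Otherwise write $\gamma=\|\gamma\|v$ with $\|v\|=1$, and put $w=v^\top x$. By (5),

$$F(\gamma)\gtrsim\mathbb E\frac h{\sqrt h+g|w|},$$

and the integrand is increasing in $h$. The event $\{|z|\ge c,\ |w|\le2\}$ has probability at least $1/2$, and $h\gtrsim B^3$ on it. Since $g\ge B^{5/2}$,

$$F(\gamma)\gtrsim B^3/g=B/T.\tag{6}$$

This suffices for $d=2$, where $T^2\asymp B$.

For $d\ge3$, let $G=\{\|x_\perp\|^2\ge cd\}$. On $G$ we have $h\gtrsim Bd$, and also $\sqrt{Bd}/g\le1/B$. By Lemma 4(ii),

$$F(\gamma)\gtrsim\frac{Bd}g\,\mathbb E\frac{\mathbf 1_G}{B^{-1}+|w|}=\frac{Bd}{g}\int_0^\infty\frac{P(G,\ |w|\le s)}{(B^{-1}+s)^2}\,ds\gtrsim\frac{d\log B}{BT}.$$

Adding this to (6) gives $F(\gamma)\gtrsim T$. ∎

### A.3 Proof of Theorem 3

Let $n=d-1$, $W=\|x_\perp\|^2\sim\chi^2_n$ and $\varphi_0=(2\pi)^{-1/2}$. Then $W$ is independent of $z$, and

$$h=W/\lambda_0+z^2/\lambda_2,\qquad\lambda_j=\mathbb E[z^j\sigma'(Bz)].$$

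Recall that $\int\sigma'=1$, $\int t^2\sigma'(t)\,dt=\pi^2/3$ and $\int_0^\infty t\sigma(-t)\,dt=\pi^2/12$. Dominated convergence gives

$$\lambda_0\sim\frac{\varphi_0}B,\qquad\lambda_2\sim\frac{\pi^2\varphi_0}{3B^3},\qquad\kappa\sim\frac{\pi^2\varphi_0}{6B^2}.\tag{7}$$

These three quantities do not depend on $d$.

The function $F$ is convex and is unchanged when the component of $\gamma$ orthogonal to $\beta$ changes sign. It therefore suffices to minimize $F$ on the line through $\beta$. For $g>0$, the equality case of (5) reads

$$F(g\bar\beta)=\frac{Q(g)}{2g}+g\kappa,\qquad Q(g)=\mathbb E\frac h{\sqrt{h/g^2+z^2}+|z|}.$$

Define

$$Q_*=\varphi_0\Big(\frac{n\log B}{\lambda_0}+\frac1{\lambda_2}\Big),\qquad g_*=\sqrt{\frac{Q_*}{2\kappa}},\qquad\Lambda=\log B+\frac{B^2}n.$$

Then $Q_*\asymp nB\Lambda$ and $g_*^2\asymp nB^3\Lambda\ge B^5$. We claim that

$$Q(g)=(1+o(1))\,Q_*\quad\text{uniformly in }n\ge1\text{ and }g\in[g_*/2,\,2g_*].\tag{8}$$

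Put $s^2=W/(g^2\lambda_0)\asymp W/(nB^2\Lambda)$. Then $h/g^2+z^2=s^2+(1+O(B^{-2}))z^2$. Up to a factor $1+O(B^{-2})$, we may therefore replace the denominator in $Q(g)$ by $D=\sqrt{s^2+z^2}+|z|$.

**The term $z^2/\lambda_2$.** From $2|z|\le D\le s+2|z|$ we get $|z|/2-s/4\le z^2/D\le|z|/2$. Since $\mathbb Es\lesssim1/B$, it follows that

$$\mathbb E[z^2/D]=\varphi_0+O(1/B).$$

**The term $W/\lambda_0$.** Uniformly in $s>0$,

$$\mathbb E_z[1/D]=\varphi_0\log_+(1/s)+O(1).$$

This is clear for $s\ge1$. For $s<1$, the regions $|z|\le s$ and $|z|\ge1$ contribute $O(1)$. In between, $1/D=1/(2|z|)+O(s/z^2)$ and the Gaussian density is $\varphi_0+O(z^2)$, which gives the formula.

Next, $\log_+(1/s)=\log B+O\big(\log(2\Lambda)+|\log(W/n)|\big)$. Also $\mathbb E[W|\log(W/n)|]\le4n$, because $t|\log t|\le1+t^2$ and $\mathbb E(W/n)^2\le3$. Hence

$$\mathbb E[W/D]=\varphi_0\,n\log B+O\big(n\log(2\Lambda)\big).$$

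The total error relative to $Q_*$ is $O(1/B+\log(2\Lambda)/\Lambda)$. Since $\Lambda\ge\log B$, this proves (8).

By (8), uniformly for $t\in[1/2,2]$,

$$F(tg_*\bar\beta)=(1+o(1))\,(t+1/t)\sqrt{Q_*\kappa/2}.$$

For large $B$ the value at $t=1$ is below the values at both endpoints. By convexity, the minimum over the whole line lies in this interval. Thus $V=(1+o(1))\,2Q_*\kappa$, and (7) gives the first statement.

For the second statement, suppose first that $B\le\sqrt d/\log d$. Theorem 2 then gives $V\gtrsim\sqrt d\log d$, which exceeds the claimed value for large $d$. For larger $B$ we have $\log B\ge(1/2-o(1))\log d$. The first statement and the AM–GM inequality give

$$V\ge(1-o(1))\,2\varphi_0\sqrt{\pi^2d\log d/6}=(1-o(1))\sqrt{\pi d\log d/3}.$$

The choice $B^2=\pi^2d\log d/6$ attains this asymptotically. ∎

### A.4 Proof of Theorem 4

Let $n=d-K$, and let $x_\perp$ be the projection of $x$ onto an $n$-dimensional subspace orthogonal to all the $\beta_k$. It is independent of $p(x)$, and Hölder's inequality gives $(\mathbb E\|x_\perp\|)^2\ge n^2/(n+2)\ge n/3$.

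Put $\Phi=\mathbb E\phi(p)$. The Hessian is block diagonal, with block $\Phi\otimes I_n$ corresponding to $x_\perp$. Therefore

$$S(x)\succeq\|x_\perp\|^2\,\Phi^{-1}.\tag{9}$$

Define $R_{jk}=\|e_j-e_k\|^2_{\Phi^{-1}}$ and $D(x)=\operatorname{Tr}(\phi(p)\Phi^{-1})=\sum_{j<k}p_jp_kR_{jk}$. By (9),

$$A_{\rm act}\ge\frac n3\big(\mathbb E\sqrt D\big)^2.\tag{10}$$

For $j\ne k$, apply Lemma 3 with $a=(e_j+e_k)/2$. The resulting law can be written as $\eta=\varepsilon a+(1-\varepsilon)a'$, where $a'(x)\in\Delta$ and $\varepsilon=1/(6B^2)$. Since $u(x,\cdot)^2$ is concave and nonnegative, $u(x,\eta)^2\ge\varepsilon\|e_j-e_k\|_S^2/4$. Hence

$$V\ge\frac{(\mathbb E\|e_j-e_k\|_S)^2}{24B^2}\qquad\text{for all }j\ne k.\tag{11}$$

**Part 1.** Let $R_{\max}=\max_{j,k}R_{jk}$. By (9) and (11), $V\ge nR_{\max}/(72B^2)$. Since $\mathbb ED=K$ and $D\le R_{\max}/2$, (10) gives $A_{\rm act}\ge2nK^2/(3R_{\max})$. Multiplying,

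$$A_{\rm act}V\ge\frac{K^2n^2}{108B^2}.$$

When $B=3$, this is also at least $n/972$.

**Part 2.** Suppose $B>3$, so that $B=\|\beta_j-\beta_k\|$ for some $j,k$. Let $J=\beta^\top H\beta$. Cauchy–Schwarz gives $\|e_j-e_k\|_S\ge|(\beta_j-\beta_k)^\top x|/\sqrt J$. By (11),

$$V\ge\frac1{12\pi J}.\tag{12}$$

We now show that $A_{\rm act}\ge nJ/12$. With all sums over $0,\dots,K$, put

$$w_k=\mathbb E[p_k(1-p_k)],\qquad\rho=\sum_kw_k,\qquad\zeta(x)=\sum_k\sqrt{p_k(1-p_k)}.$$

For each $k$ there is $v\in\mathbb R^K$ such that $\langle v,e_l\rangle-\mathbf 1\{l=k\}$ does not depend on $l$. It satisfies $v^\top\Phi v=w_k$ and $\langle v,e_k-e_j\rangle=1$ for $j\ne k$. Hence $R_{jk}\ge1/w_k$, and

$$D\ge\frac12\sum_k\frac{p_k(1-p_k)}{w_k}\ge\frac{\zeta^2}{2\rho}.$$

Since $\sqrt t\ge2t$ on $[0,1/4]$, we have $\mathbb E\zeta\ge2\rho$. So (10) gives $A_{\rm act}\ge n\,\mathbb E\zeta/3$.

On the other hand, $J=\mathbb E\operatorname{Var}_{y\sim p(x)}(\log p_y(x))$. Let $k_*$ be a most likely class at $x$. Centering at $\log p_{k_*}$ bounds this variance by

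$$\sum_{k\ne k_*}p_k\log^2(1/p_k)\le\frac{16}{e^2}\sum_{k\ne k_*}\sqrt{p_k}\le4\zeta.$$

The last step uses $p_k\le1/2$ for $k\ne k_*$. Thus $J\le4\,\mathbb E\zeta$ and $A_{\rm act}\ge nJ/12$.

Combining this with (12) gives $A_{\rm act}V\ge n/(144\pi)\ge n/1000$. The final assertion of the theorem follows from $V\ge A_{\rm act}$. ∎

### A.5 Proof of Theorem 5

Theorems 1(a) and 2 give $\mathcal R(\beta)\gtrsim d/B+B$. It remains to prove $\mathcal R(\beta)\gtrsim d/\sqrt B$ when $B$ exceeds a large universal constant. By Lemma 2(ii),

$$\mathcal R(\beta)\ge\mathbb E\big[\eta(1-\eta)\,h/\pi(x)\big]\qquad\text{for every }\eta\in\mathcal E(\beta).\tag{13}$$

Write $u=\sqrt{p(1-p)h}$, and let $N$ be the normalizing constant in (3). Choose $c,C$ so that $G=\{cd\le\|x_\perp\|^2\le Cd\}$ has probability at least $1/2$. Define

$$I_0=\{|z|\le\tfrac12B^{-1/2}\},\qquad I_1=\{B^{-1/2}\le|z|\le2B^{-1/2}\}.$$

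Both $I_0\cap G$ and $I_1\cap G$ have probability $\asymp B^{-1/2}$. By Lemma 4(iii), for large $B$,

$$u\ge u_0:=c\sqrt{Bd}\,e^{-\sqrt B/4}\ \text{ on }I_0\cap G,\qquad u\le CB\sqrt d\,e^{-\sqrt B/2}\le u_0B^{-1/2}\ \text{ on }I_1\cap G.$$

**Case 1: $\alpha\le u_0$.** The clipped value equals $\alpha$ on $I_0\cap G$. Hence $N\gtrsim\alpha^qB^{-1/2}$, and $\pi(x)\lesssim\sqrt B$ everywhere. Take $\eta=p$ in (13). Since $\mathbb Eu^2=d$, we obtain $\mathcal R(\beta)\gtrsim d/\sqrt B$.

**Case 2: $\alpha>u_0$.** Now $N\gtrsim u_0^qB^{-1/2}$, and in all cases $N\ge(\alpha')^q$. On $I_1\cap G$ it follows that

$$\pi(x)\le\frac{(\alpha')^q+u^q}{N}\lesssim1+B^{(1-q)/2}\lesssim1.$$

Let $\eta$ assign the label $\mathbf 1\{z>0\}$, except that on $I_1$ this label is flipped with probability

$$\varepsilon=\frac{\kappa}{\mathbb E[|z|;I_1]}\asymp\frac1B.$$

For large $B$ we have $\varepsilon\le1/2$. By (4), $\mathbb E[(\eta-p)z]=0$, and by independence $\mathbb E[(\eta-p)x_\perp]=0$. Thus $\eta\in\mathcal E(\beta)$. Since $h\gtrsim Bd$ on $G$, (13) gives

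$$\mathcal R(\beta)\gtrsim\varepsilon\cdot Bd\cdot P(I_1\cap G)\gtrsim d/\sqrt B.\qquad∎$$

## B Supporting Lemmas

**Lemma 1** (Saddle point). *Under Assumption 1, $\gamma_\beta$ exists and $\eta^*_\beta(x)$ is unique for $x\ne0$. Write $u^*(x)=u_\beta(x,\eta^*_\beta(x))$.*

*(i) We have $\eta^*_\beta\in\mathcal E(\beta)$, $u^*(x)>0$ for $x\ne0$, and $\mathbb Eu^*=\min F_\beta=\sqrt{V(\beta)}$.*

*(ii) $V$ is continuous, and $\beta\mapsto\gamma_\beta$ is measurable and locally bounded.*

*(iii) For every label law $\eta$, with $x\sim P$ and $y\sim\eta(x)$,*

$$\mathbb E\frac{\|e_y-\eta^*_\beta(x)\|_S^2}{\pi^*_\beta(x)}\le V(\beta)-2\sqrt{V(\beta)}\,\big\langle\gamma_\beta,\ m(\eta)-\nabla\Psi(\beta)\big\rangle.$$

*Proof.* Dominated convergence shows that $F_\beta(\gamma)$ is jointly continuous. Restricting the maximum in (2) to the vertices of $\Delta$ gives, with $\gamma_0=0$,

$$F_\beta(\gamma)\ge\mathbb E\Big[\max_k\gamma_k^\top x-\sum_kp_k\gamma_k^\top x\Big].$$

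The right side is jointly continuous and positively homogeneous in $\gamma$. It is positive for $\gamma\ne0$, because every $p_k>0$ and $\mathbb Exx^\top\succ0$. Hence minimizers exist and are bounded locally uniformly in $\beta$, and $\min F_\beta$ is continuous. The least-norm minimizer is the limit as $j\to\infty$ of the minimizers of $F_\beta+\|\cdot\|^2/j$. These are continuous in $\beta$, so $\gamma_\beta$ is measurable.

For $x\ne0$ we have $S(x)\succ0$. Thus $u(x,\cdot)^2$, and with it $u(x,\cdot)$, is strictly concave. The inner maximizer $a(x,\gamma)$ is therefore unique and continuous. By Danskin's theorem and dominated convergence,

$$\nabla F_\beta(\gamma)=\mathbb E[(a(x,\gamma)-p)\otimes x].$$

This gradient vanishes at $\gamma_\beta$. So $\eta^*\in\mathcal E(\beta)$ and $F_\beta(\gamma_\beta)=\mathbb Eu^*$. For any $\eta\in\mathcal E(\beta)$, inserting $a=\eta(x)$ in (2) gives $\mathbb Eu(x,\eta)\le F_\beta(\gamma_\beta)$. Hence $\mathbb Eu^*=\sqrt V$.

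For $a\in\Delta$ and $0\le t\le1$, the variance formula for a mixture gives

$$u(x,(1-t)a+te_k)^2=(1-t)\,u(x,a)^2+t(1-t)\|e_k-a\|_S^2.\tag{14}$$

Moving from one vertex toward another thus increases $u$ by order $\sqrt t$, which exceeds the change in the linear term of (2). So $\eta^*(x)$ is not a vertex, and $u^*>0$ by (1). This proves (i) and (ii).

The derivative of the inner objective at $\eta^*$ in the direction $e_k-\eta^*$ is nonpositive. By (14), this says

$$\frac{\|e_k-\eta^*\|_S^2}{u^*}\le u^*-2\big\langle\gamma_\beta,(e_k-\eta^*)\otimes x\big\rangle\qquad(0\le k\le K).$$

Averaging over $k\sim\eta(x)$ and $x\sim P$, and using $\pi^*=u^*/\sqrt V$, gives (iii). ∎

**Lemma 2** (Information bound). *Let Assumption 1 hold and let $\eta\in\mathcal E(\beta)$. Write $u_\eta(x)=u_\beta(x,\eta(x))$.*

*(i) Every sequence of learners has $\mathcal R(\beta)\ge(\mathbb Eu_\eta)^2$.*

*(ii) If the queries are i.i.d. from $\pi\,dP$ for a fixed density $\pi$ that is positive almost surely, then $\mathcal R(\beta)\ge\mathbb E[u_\eta^2/\pi]$.*

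*Proof.* Write $H=H_\beta$. Let $w=u_\eta$ in case (i) and $w=\pi$ in case (ii).

**A submodel.** For $T>0$, define

$$\xi_k=H^{-1/2}\big((e_k-\eta)\otimes x\big),\qquad G_T=\{w>0,\ \max_k\|\xi_k\|\le Tw\},\qquad s_k=\mathbf 1_{G_T}\,\xi_k/w.$$

Then $\sum_k\eta_k\xi_k=0$, $\sum_k\eta_k\|\xi_k\|^2=u_\eta^2$ and $\|s_k\|\le T$. For $\theta\in\mathbb R^{Kd}$ with $\|\theta\|\le\tau<1/T$, the formula $\eta^\theta_k=\eta_k(1+\langle\theta,s_k\rangle)$ defines a label law. It satisfies

$$H^{-1/2}\big(m(\eta^\theta)-m(\eta)\big)=M\theta,\qquad M=\mathbb E\sum_k\eta_k\xi_ks_k^\top,\qquad\operatorname{Tr}M=\mathbb E[u_\eta^2/w;\,G_T].$$

Let $N_\delta=\{\beta':\|\beta'-\beta\|_H\le\delta\}$. By the inverse function theorem, for small $\tau$ every $\eta^\theta$ has a best fit $\beta^\theta\in N_\delta$.

**Reduction to squared error.** Choose $\omega=\omega(\delta)$, tending to $0$ with $\delta$, such that $(1-\omega)H\preceq H_{\beta'}\preceq(1+\omega)H$ on $N_{3\delta}$. Let $\check\beta$ be the projection of $\hat\beta$ onto $N_\delta$ in the $H$-norm. Then

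$$\|\check\beta-\beta^\theta\|_H\le\min\{2\delta,\ \|\hat\beta-\beta^\theta\|_H\}.$$

Put $\hat\mu=H^{-1/2}(\nabla\Psi(\check\beta)-m(\eta))$. The loss is nondecreasing along rays from its minimizer, so

$$2\big(L_{\eta^\theta}(\hat\beta)-L_{\eta^\theta}(\beta^\theta)\big)\ge(1-\omega)\|\check\beta-\beta^\theta\|_H^2\ge\frac{1-\omega}{(1+\omega)^2}\,\|\hat\mu-M\theta\|^2.\tag{15}$$

**The van Trees step.** Draw $\theta$ from a smooth density $\lambda$ supported in $\{\|\theta\|\le\tau\}$, with $I_\lambda=\int\|\nabla\lambda\|^2/\lambda<\infty$. The learner's query rules do not depend on $\theta$. The likelihood of the transcript relative to $\theta=0$ is therefore

$$\ell_\theta=\prod_{i=1}^r\big(1+\langle\theta,s_{y_i}(x_i)\rangle\big).$$

Put $U=\nabla_\theta\log(\lambda\ell_\theta)$. Since $\hat\mu$ is bounded, integration by parts gives $\mathbb E\langle\hat\mu-M\theta,U\rangle=\operatorname{Tr}M$.

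Given $\theta$, the $r$ terms of $\nabla\log\ell_\theta$ are martingale differences. Given also the past and $x_i$, the $i$th term has second moment

$$\sum_k\frac{\eta_k\|s_k\|^2}{1+\langle\theta,s_k\rangle}\le\frac{\mathbf 1_{G_T}\,u_\eta^2/w^2}{1-T\tau},$$

evaluated at $x_i$. Thus $\mathbb E\|U\|^2\le I_\lambda+r\nu/(1-T\tau)$, with $\nu=1$ in case (i) and $\nu=\operatorname{Tr}M$ in case (ii). By Cauchy–Schwarz,

$$\mathbb E\|\hat\mu-M\theta\|^2\ge\frac{(\operatorname{Tr}M)^2}{I_\lambda+r\nu/(1-T\tau)}.$$

Combine this with (15), and bound the supremum over label laws from below by the average over $\theta$. Letting $r\to\infty$, $\tau\to0$, $T\to\infty$ and $\delta\to0$, in that order, proves both claims. ∎

**Lemma 3** (Noise that preserves the best fit). *Let $P=\mathcal N(0,I_d)$. For every $\beta$ and every $a\in\Delta$ there is $\eta\in\mathcal E(\beta)$ with $\eta_k(x)\ge a_k/(6B^2)$ for all $x$ and all $0\le k\le K$.*

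*Proof.* Let $\xi\sim\mathcal N(0,I_d)$ be independent of $x$, and put $\tilde p(x)=\mathbb E_\xi\,p_\beta(x+\xi/B)$. By Jensen's inequality,

$$\frac{p_k(x+v)}{p_k(x)}=\frac{e^{\beta_k^\top v}}{\sum_jp_j(x)e^{\beta_j^\top v}}\le\exp\Big\langle\beta_k-\sum_jp_j(x)\beta_j,\ v\Big\rangle.$$

The vector paired with $v$ has norm at most $B$. Taking $v=\xi/B$ and averaging gives $\tilde p_k\le e^{1/2}p_k$.

Let $s=\sqrt{1+B^{-2}}$. The vector $x'=(x+\xi/B)/s$ is standard Gaussian, and $\mathbb E[x\mid x']=x'/s$. Hence

$$m(\tilde p)=\mathbb E[p_{s\beta}(x')\otimes x]=m(p_{s\beta})/s.$$

The constant label law $a$ has $m(a)=0$. Now define

$$\eta=\big(p_\beta-e^{-1/2}\tilde p\big)+e^{-1/2}\Big(\frac1s\,p_{s\beta}+\Big(1-\frac1s\Big)a\Big).$$

Its $K+1$ entries are nonnegative and sum to one, and $m(\eta)=m(p_\beta)$. Finally, since $s\le\sqrt2$,

$$e^{-1/2}\Big(1-\frac1s\Big)=\frac{e^{-1/2}}{B^2s(s+1)}\ge\frac1{6B^2}.\qquad∎$$

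**Lemma 4** (Log-concave estimates). *Let $K=1$, $d\ge2$, and let $P$ be isotropic and log-concave. Use the notation of Appendix A.*

*(i) For $j\in\{0,1,2\}$ and measurable $f\ge0$,*
$$\mathbb E\big[\|x_\perp\|^{2j}f(z)\big]\lesssim d^j\int f(t)\,e^{-c|t|}\,dt.$$

*(ii) Let $v$ be a unit vector, and suppose that $d\ge3$ or $v=\bar\beta$. For $0<s\le1$,*
$$P\big(\|x_\perp\|^2\ge cd,\ |v^\top x|\le s\big)\gtrsim s.$$

*(iii) We have $h\asymp B\|x_\perp\|^2+B^3z^2$ and $\kappa\asymp B^{-2}$. For every $\gamma$,*
$$\mathbb E\big[\sigma(-|\beta^\top x|)\,|\gamma^\top x|\big]\gtrsim\|\gamma\|/B^2.$$

*Proof.* We use one published fact [10, 13]. Every two-dimensional orthogonal projection of an isotropic log-concave law has a density $f_2$ satisfying

$$c\,\mathbf 1\{\|t\|\le c\}\le f_2(t)\le Ce^{-c\|t\|}.\tag{16}$$

(i) Let $x_2,\dots,x_d$ be orthonormal coordinates of $x_\perp$. Apply the upper bound in (16) to each pair $(z,x_i)$. For $j=2$, also use $\|x_\perp\|^4\le d\sum_ix_i^4$.

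(ii) Let $Y$ be the squared norm of the projection of $x$ onto $\{\bar\beta,v\}^\perp$. This space has dimension at least $d/3$, and $Y\le\|x_\perp\|^2$. Put $I=\{|v^\top x|\le s\}$. Applying (16) coordinate by coordinate gives

$$P(I)\lesssim s,\qquad\mathbb E[Y;I]\gtrsim ds,\qquad\mathbb E[Y^2;I]\lesssim d^2s.$$

For any $c'>0$, Cauchy–Schwarz gives

$$\mathbb E[Y;I]\le c'd\,P(I)+\big(\mathbb E[Y^2;I]\;P(I,\,Y\ge c'd)\big)^{1/2}.$$

Taking $c'$ small proves the claim.

(iii) Write $\gamma^\top x=\gamma_\parallel z+\|\gamma_\perp\|z'$, where $(z,z')$ is a two-dimensional orthogonal projection of $x$. Both bounding functions in (16) are even in each coordinate, so cross terms integrate to zero against them. Since $\sigma'(t)\asymp\sigma(-|t|)\asymp e^{-|t|}$,

$$\gamma^\top H\gamma=\mathbb E\big[\sigma'(\|\beta\|z)(\gamma^\top x)^2\big]\asymp\frac{\gamma_\parallel^2}{B^3}+\frac{\|\gamma_\perp\|^2}{B}.$$

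Inverting this matrix inequality gives the estimate for $h$. The same symmetry, with the identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$, gives

$$\mathbb E\big[\sigma(-|\beta^\top x|)\,|\gamma^\top x|\big]\asymp\frac{|\gamma_\parallel|}{B^2}+\frac{\|\gamma_\perp\|}{B}.$$

This implies the two remaining estimates. ∎
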